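# Minimax Dynamic Regret for Unconstrained Linear Bandits When the Adversary Sees Only Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the $\tilde{\mathcal O}(\sqrt{d(1+S_T)T})$ switching regret bound of Rumi et al. (2026) for unconstrained linear bandits can be improved. We consider adversaries that, like the learner, observe only the scalar payoff of each round. For $d\le T$ and $K=1+S_T$, we show that the minimax regret is
$$\min\Big\{\sqrt{dKT},\ \sqrt{KT}+K^{1/6}T^{2/3}\Big\}$$
up to logarithmic factors. The known bound is therefore unimprovable when $T\ge d^3K^2$, even against these restricted adversaries. Below this threshold the optimal regret no longer depends on the dimension, and it is attained without prior knowledge of $S_T$ or of the comparator norm.

## 1 Introduction

The unconstrained linear bandit problem is a game lasting $T$ rounds. On round $t$ the learner picks $w_t\in\mathbb R^d$, the adversary picks $\ell_t$ with $\|\ell_t\|\le1$, and the learner pays and observes the *payoff* $p_t=\langle\ell_t,w_t\rangle$. Its dynamic regret against a sequence $u=(u_1,\dots,u_T)$ is
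$$R_T(u)=\sum_{t=1}^T\langle\ell_t,w_t-u_t\rangle .$$
Let $\mathcal U(M,K)$ be the set of sequences with $\max_t\|u_t\|\le M$ and $S_T\le K-1$ switches, and write $R_T(M,K)=\sup_{u\in\mathcal U(M,K)}R_T(u)$.

Comparator-adaptive algorithms keep the regret at the origin bounded. We call a learner *$\epsilon$-solvent* if $R_T(0)\le\epsilon$ for every loss sequence and every realization of its randomness. Rumi et al. (2026) give a solvent learner with expected regret $\tilde{\mathcal O}(\epsilon+M\sqrt{dKT})$ against each fixed $u\in\mathcal U(M,K)$, for losses that may depend on its past actions.

The factor $\sqrt d$ is known to be necessary for learners confined to a ball. That lower bound does not carry over to an unconstrained learner, which can recover its losses by raising its stakes. An adversary must react to the learner to prevent this, so it matters what the adversary can see. We study the case in which bandit feedback applies to both players.

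**Definition.** An adversary is *payoff-adaptive* if each $\ell_t$ is a measurable function of $p_1,\dots,p_{t-1}$ and of a private random seed, independent of the learner's seed.

This is the information available in a repeated bilinear game where only the outcome is announced. The class contains all oblivious adversaries and is contained in the class considered by Rumi et al.

### 1.1 Our Contributions

Throughout, $T\ge2$ and $d,K\in\{1,\dots,T\}$. Define
$$D_K=\min\Big\{d,\ \max\big\{1,(T/K^2)^{1/3}\big\}\Big\},\qquad \Psi_K=\sqrt{D_KKT}.$$
We show that the minimax regret against payoff-adaptive adversaries is $\tilde\Theta(M\Psi_K)$. There are three regimes.

| Horizon | $\Psi_K$ |
|---|---|
| $T\le K^2$ | $\sqrt{KT}$ |
| $K^2\le T\le d^3K^2$ | $K^{1/6}T^{2/3}$ |
| $T\ge d^3K^2$ | $\sqrt{dKT}$ |

The upper bound (Theorem 3) is achieved by one solvent algorithm for all $M$ and $K$, against the best comparator in hindsight. For example, it gives static regret $\tilde{\mathcal O}(T^{2/3})$ when $d=T$, where $\sqrt{dT}$ is vacuous.

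The lower bound (Theorem 4) uses a comparator fixed in advance. It holds in expectation for solvent learners, and with constant probability for all learners. It therefore applies in the partially oblivious model of Rumi et al.

Both bounds come from one fact about gradient descent on a hidden iterate. The learner runs this procedure in the upper bound, and the adversary runs it in the lower bound.

### 1.2 Related Works

**Unconstrained linear bandits.** Van der Hoeven et al. (2020) adapted the scale/direction decomposition of Cutkosky and Orabona (2018) to bandit feedback. Rumi et al. (2026), building on Cutkosky (2019), combine such learners by uniform sampling. We use both devices, together with the reward–regret duality behind coin betting (Orabona and Pál, 2016).

The closest later work is Jacobsen et al. (2026). They obtain path-length and high-probability guarantees, all with a factor of at least $\sqrt d$, and conjecture a static lower bound containing the term $\|u\|\sqrt{dT}$. Up to logarithms, we show that payoff-adaptive losses force this term exactly when $T\gtrsim d^3$.

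**Bandits on the ball.** On the Euclidean ball, regret $\tilde{\mathcal O}(\sqrt{dT})$ is achievable in expectation (Bubeck et al., 2012) and with high probability (Mayo, 2026). Jacobsen et al. (2026) prove a matching lower bound. Our hard instance starts from the familiar Gaussian losses with a hidden mean (see Shamir, 2015) and lets the mean react to the payoffs.

**Hiding randomness from an adversary.** Adding noise to protect internal randomness is an established idea in robust streaming (Hassidim et al., 2020). So is attacking a hidden linear map by correlating Gaussian queries with its answers (Hardt and Woodruff, 2013). Our update is a Gaussian version of the one-point estimator of Flaxman et al. (2005), analysed by conditionally Gaussian filtering (Liptser and Shiryaev, 2001). We know of no earlier minimax analysis of this problem under payoff-adaptive losses.

**Notation.** Norms are Euclidean and $\log_+=\max\{\log,0\}$. We fix $\lambda=4\sqrt{\log(2T)}$, so that $e^{-\lambda^2/2}=(2T)^{-8}$. A centered Gaussian vector $g\in\mathbb R^d$ with covariance at most $vI$ satisfies
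$$\mathbb P\big(\|g\|>\sqrt v(\sqrt d+\lambda)\big)\le e^{-\lambda^2/2}.\tag{1}$$

## 2 Hiding an Iterate via Gaussian Masking

Consider a player who holds a private iterate $x_t$ and an observer who queries it with vectors $a_t$. Let $\xi_0,\xi_1,\dots$ be i.i.d. $\mathcal N(0,I_d)$, independent of a $\sigma$-field $\mathcal F_0$. For $\rho\ge0$ and $\eta>0$, set $x_1=\sqrt\rho\,\xi_0$ and
$$b_t=x_t+\xi_t,\qquad y_t=\langle a_t,b_t\rangle,\qquad x_t^+=x_t-\eta y_t\xi_t,\qquad x_{t+1}=\gamma_tx_t^+.\tag{2}$$
The observer's information is $\mathcal F_t=\sigma(\mathcal F_0,y_1,\dots,y_t)$. We require that $a_t$ be bounded and $\mathcal F_{t-1}$-measurable, and that $\gamma_t\in[0,1]$ be $\mathcal F_t$-measurable. All variables in (2) then have finite moments.

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and define
$$m_t=\mathbb E_tx_t,\qquad m_t^+=\mathbb E_{t+1}x_t^+,\qquad\delta_t=m_t^+-m_t,\qquad h_t=\mathbb E_tx_1.$$
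Note that $m_{t+1}=\gamma_tm_t^+$. Finally, let $V_1=\rho$ and $V_{t+1}=\gamma_t^2(V_t+\eta^2y_t^2)$.

The iterate $x_t$ follows stochastic gradient descent with noise whose second moment grows with $d$. The expected payoff, however, depends only on the observer's estimate $m_t$. The next proposition shows that $m_t$ also follows stochastic gradient descent, with a noise bound that does not involve $d$.

**Proposition 1.** *The process (2) has the following properties.*

1. *Given $\mathcal F_{t-1}$, the vector $(\xi_0,\dots,\xi_{t-1})$ is Gaussian with covariance at most $I$. In particular, $x_t$ is conditionally $\mathcal N(m_t,\Sigma_t)$ with $\Sigma_t\preceq V_tI$, and*
$$y_t=\langle a_t,m_t\rangle+s_tz_t,\qquad s_t^2=a_t^\top(I+\Sigma_t)a_t,$$
*where $z_t$ is conditionally standard normal. We put $z_t=0$ if $a_t=0$.*
2. *We have $\mathbb E_t\delta_t=-\eta a_t$ and $\|\delta_t\|\le(V_t+\eta|y_t|)|z_t|$. Moreover,*
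$$\mathbb E_t\|\delta_t\|^2\le2V_t^2\,\mathbb I\{a_t\ne0\}+6\eta^2\,\mathbb E_ty_t^2 .$$
3. *The martingale $h_t$ satisfies $\mathbb E_t\|h_{t+1}-h_t\|^2\le\rho V_t\,\mathbb I\{a_t\neq0\}$.*
4. *If $\rho=0$, then $\sum_{t\le T}\mathbb E\|\delta_t\|^2\le3d\eta^2\sum_{t\le T}\mathbb Ey_t^2$.*

*Proof.* Unrolling (2) gives $x_t=\sum_{k<t}c_{t,k}\xi_k$, where the scalars $c_{t,k}$ are $\mathcal F_{t-1}$-measurable and $\sum_kc_{t,k}^2=V_t$. Given $\mathcal F_{t-1}$, the vector $\xi_t$ is independent of the earlier ones, and $y_t$ is a known linear function of $(\xi_0,\dots,\xi_t)$. Conditioning a Gaussian on a linear function leaves it Gaussian and can only decrease its covariance. Part 1 follows by induction.

Parts 2 and 3 are trivial if $a_t=0$. Otherwise, Gaussian regression gives $\mathbb E_{t+1}x_t=m_t+\Sigma_ta_tz_t/s_t$ and $\mathbb E_{t+1}\xi_t=a_tz_t/s_t$. Hence
$$\delta_t=(\Sigma_t-\eta y_tI)\,a_tz_t/s_t .$$
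Part 2 follows from $\|a_t\|\le s_t$, from $\mathbb E_t[y_tz_t]=s_t$, and from
$$\mathbb E_t[y_t^2z_t^2]=\langle a_t,m_t\rangle^2+3s_t^2\le3\,\mathbb E_ty_t^2.$$
Likewise, $h_{t+1}-h_t=\mathrm{Cov}_t(x_1,\langle a_t,x_t\rangle)\,z_t/s_t$. By Cauchy–Schwarz this covariance has norm at most $\sqrt{\rho V_t}\|a_t\|$, which proves part 3.

For part 4, expand the two squares:
$$\begin{aligned}
\mathbb E\|x_t^+\|^2-\mathbb E\|x_t\|^2&=-2\eta\,\mathbb Ey_t+\eta^2\,\mathbb E[y_t^2\|\xi_t\|^2],\\
\mathbb E\|m_t^+\|^2-\mathbb E\|m_t\|^2&=-2\eta\,\mathbb Ey_t+\mathbb E\|\delta_t\|^2 .
\end{aligned}$$
The difference of the left-hand sides is $\mathbb E\|x_t^+-m_t^+\|^2-\mathbb E\|x_t-m_t\|^2$. Its sum over $t$ is nonnegative, because $x_1=m_1$ and $\|x_{t+1}-m_{t+1}\|\le\|x_t^+-m_t^+\|$. Integrating over $\xi_t$ gives $\mathbb E[y_t^2\|\xi_t\|^2]\le(d+2)\mathbb Ey_t^2$, which completes the proof. ∎

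Parts 2 and 4 give two different bounds on the same noise. The smaller of the two will produce the minimum in $D_K$.

## 3 Linear Bandits with Payoff-Adaptive Losses

Our base learner uses the masked iterate as its direction and a fixed fraction of its wealth as its scale. An *$n$-block* is a set $\{(j-1)n+1,\dots,jn\}\cap[T]$.

> **Algorithm 1: Masked Betting.** Input: block length $n$, parameter $D\ge1$, budget $\epsilon$.
>
> Set $\eta=1/(4\lambda D\sqrt T)$, $\beta=1/(10\lambda\sqrt T)$, $x_1=0$ and $W_0=\epsilon$. For $t=1,\dots,T$:
>
> 1. Draw $\xi_t\sim\mathcal N(0,I_d)$ and set $b_t=x_t+\xi_t$.
> 2. If $\beta\|b_t\|>1/2$, *halt*: play $0$ on this and all later rounds.
> 3. Play $w_t=\beta W_{t-1}b_t$ and observe $p_t$.
> 4. Set $y_t=p_t/(\beta W_{t-1})$ and $W_t=W_{t-1}-p_t$.
> 5. If $t$ ends an $n$-block, or if $|y_t|>4\lambda$ (an *alarm*), set $x_{t+1}=0$. Otherwise set $x_{t+1}=x_t-\eta y_t\xi_t$.

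Since $W_t\ge W_{t-1}/2$, the algorithm is $\epsilon$-solvent for all parameter values. Let $\mathcal U_n(M,K)$ be the set of sequences that have norm at most $M$, are constant on each $n$-block, and are nonzero on at most $2K$ blocks.

**Proposition 2.** *Let $n\le T/K$ and $D_K\le D\le2T$, and put $\alpha=10\lambda M\sqrt{DKT}$. Against every payoff-adaptive adversary, Algorithm 1 satisfies*
$$\mathbb E\sup_{u\in\mathcal U_n(M,K)}R_T(u)\le\epsilon+\alpha\big(7+\log_+(\alpha/\epsilon)\big).$$

*Proof.* We analyse an auxiliary run that never halts, in which $y_t=\langle\ell_t,b_t\rangle$ and the adversary is shown $p_t=\beta W_{t-1}y_t$. It agrees with the real run until that run halts.

The payoffs are functions of the $y_t$. The auxiliary run is therefore an instance of (2), with $a_t=\ell_t$, $\rho=0$, $\gamma_t\in\{0,1\}$, and $\mathcal F_0$ generated by the adversary's seed. The resets ensure that
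$$V_t\le16\lambda^2\eta^2n\le V:=1/(D^2K)\le1 .$$
Since $D\ge D_K$, either $D\ge d$ or $D^3K^2\ge T$. Put $Q=\sum_t\mathbb Ey_t^2$. Using Proposition 1(4) in the first case and Proposition 1(2) in the second, we get
$$\sum_t\mathbb E\|\delta_t\|^2\le2/D+6D\eta^2Q.\tag{3}$$

**Step 1: halting has probability at most $1/T$.** Suppose first that $D\ge d$. By (1), with probability at least $1-1/T$ we have $\|\xi_t\|\le2\lambda\sqrt d$ for all $t$. In that case
$$\|b_t\|\le(1+4\lambda\eta T)\,2\lambda\sqrt d\le4\lambda\sqrt T.$$

Suppose instead that $D^3K^2\ge T$. Then $nV\le T/(D^2K^2)\le T^{1/3}$. With probability at least $1-3Te^{-\lambda^2/2}\ge1-1/T$, all rounds satisfy $|z_t|\le\lambda$ and
$$\|b_t-m_t\|\le\sqrt2(\sqrt d+\lambda)\le3\lambda\sqrt T.$$
Each $m_t$ is a sum of at most $n$ increments from rounds without an alarm. So $\|m_t\|\le\lambda n(V+4\lambda\eta)\le2\lambda\sqrt T$.

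In both cases $\|b_t\|\le5\lambda\sqrt T=1/(2\beta)$ for all $t$.

**Step 2: regret of the direction.** Put $r=1/\sqrt{DK}\le1$ and
$$Z=\sup_{v\in\mathcal U_n(r,K)}\sum_t\big(y_t+\beta y_t^2-\langle\ell_t,v_t\rangle\big).$$
We show that $\mathbb EZ\le60\lambda\sqrt T$. The vectors $\nu_t=\delta_t+\eta\ell_t$ are martingale differences with $\mathbb E\|\nu_t\|^2\le\mathbb E\|\delta_t\|^2$. For every $v$,
$$2\eta\langle\ell_t,m_t-v_t\rangle=\|m_t-v_t\|^2-\|m_t^+-v_t\|^2+\|\delta_t\|^2+2\langle\nu_t,m_t\rangle-2\langle\nu_t,v_t\rangle.\tag{4}$$

Split time into epochs at the resets. Over an epoch ending on round $t$, the first two terms on the right sum to $\|v_t\|^2-\|m_t^+-v_t\|^2$. Each block contains at most one epoch that ends without an alarm, so such epochs contribute at most $2Kr^2$ in total.

For the other epochs, let $\zeta_t=z_t^2\,\mathbb I\{|z_t|>\lambda\}$. At an alarm,
$$y_t^2\le2\|m_t\|^2+4z_t^2\le2\|m_t\|^2+y_t^2/4+4\zeta_t .$$
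Also $\|m_t\|^2\le3(\|m_t^+-v_t\|^2+r^2+\|\delta_t\|^2)$. An epoch ending in an alarm therefore contributes at most
$$2r^2+\|\delta_t\|^2-y_t^2/8+\zeta_t\ \le\ \|\delta_t\|^2-y_t^2/16+\zeta_t .$$
By Cauchy–Schwarz, $\sum_t\mathbb E\zeta_t\le T\sqrt{6e^{-\lambda^2/2}}\le1/(2T^2)\le r^2$.

For the last term of (4), we have uniformly in $v$
$$-2\sum_t\langle\nu_t,v_t\rangle\le2Kr^2+\sum_{n\text{-blocks }J}\Big\|\sum_{t\in J}\nu_t\Big\|^2 .$$
The sum over blocks has expectation at most $\sum_t\mathbb E\|\delta_t\|^2$. The term $\langle\nu_t,m_t\rangle$ in (4) has mean zero and does not depend on $v$.

Let $Y=\sum_t\mathbb E[y_t^2\,\mathbb I\{|y_t|>4\lambda\}]$. Collecting these bounds and applying (3),
$$\begin{aligned}
2\eta\,\mathbb E\sup_v\sum_t\langle\ell_t,m_t-v_t\rangle&\le(4K+1)r^2+3\sum_t\mathbb E\|\delta_t\|^2-\frac Y{16}\\
&\le\frac{11}D+18D\eta^2Q-\frac Y{16}.
\end{aligned}$$
Now $\mathbb Ey_t=\mathbb E\langle\ell_t,m_t\rangle$ and $Q\le16\lambda^2T+Y$. Since $\lambda^2T\ge44$, it follows that
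$$\mathbb EZ\le22\lambda\sqrt T+\frac{2.35}{\lambda\sqrt T}(16\lambda^2T+Y)-\frac{\lambda D\sqrt T}8Y\le60\lambda\sqrt T .$$

**Step 3: the scale.** Suppose the algorithm does not halt. Then $W_T=\epsilon\prod_t(1-\beta y_t)$ with $|\beta y_t|\le1/2$. Use $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, together with $W_T\ge\alpha\log(W_T/\alpha)$ and $\alpha\beta=M/r$. This gives
$$\sup_uR_T(u)\le\epsilon+\alpha\log_+(\alpha/\epsilon)+\alpha\beta Z .$$
If the algorithm halts, solvency and $Z\ge-T/(4\beta)$ give
$$\sup_uR_T(u)\le\epsilon+MT\le\epsilon+\alpha\beta Z+\alpha T.$$
Taking expectations and using Steps 1 and 2 proves the claim. ∎

To remove the knowledge of $K$, we use the uniform sampling interface of Rumi et al. (2026). Take one copy of Algorithm 1 for each pair $(n,D)$ of powers of two with $1\le n\le T$ and $1\le D\le2T$. There are $N=\mathcal O(\log^2T)$ copies, and each gets budget $\epsilon/N$. On round $t$, draw a copy $I_t$ uniformly, play its action, and give copy $i$ the payoff $p_t\,\mathbb I\{I_t=i\}$.

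**Theorem 3.** *This algorithm is $\epsilon$-solvent. Against every payoff-adaptive adversary, for all $M>0$ and $K\in[T]$,*
$$\mathbb E\,R_T(M,K)\le\epsilon+\mathcal O\Big(M\Psi_K\log^4(2T)\,\log\big(e+MT/\epsilon\big)\Big).$$

*Proof.* Copy $i$ faces the losses $\ell_t^{(i)}=\ell_t\,\mathbb I\{I_t=i\}$. Write $R_T^{(i)}$ for its regret. The total payoff is the sum of the copies' payoffs, which gives solvency.

From the viewpoint of copy $i$, its losses are payoff-adaptive. Indeed, they can be computed from its past payoffs and a seed consisting of the original adversary's seed, the indices $I_1,\dots,I_T$, and the seeds of the other copies.

We use a standard dyadic decomposition of $u\in\mathcal U(M,K)$. Let $n^*$ be the largest power of two not exceeding $T/K$. Assign each round to the largest power of two $n\le n^*$ such that $u$ is constant on the $n$-block containing that round.

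Level $n^*$ has at most $2K$ blocks. A block assigned to a lower level has a switch inside its parent block, so each lower level also receives at most $2K$ blocks. Hence $u=\sum_nu^{(n)}$ with $u^{(n)}\in\mathcal U_n(M,K)$.

Let $D$ be the power of two in $[D_K,2D_K)$, and let $i_n$ be the copy with parameters $(n,D)$. Then
$$R_T(u)=\sum_nR_T^{(i_n)}(Nu^{(n)})+\sum_{\text{other }i}R_T^{(i)}(0)+\sum_n\sum_t\big\langle N\ell_t^{(i_n)}-\ell_t,\,u_t^{(n)}\big\rangle .$$
Proposition 2 with radius $NM$ bounds the first sum, and solvency bounds the second. The budgets add up to $\epsilon$.

The vectors $N\ell_t^{(i_n)}-\ell_t$ are martingale differences with second moment at most $N$. By Cauchy–Schwarz over blocks, the expected supremum of each inner sum in the last term is at most $M\sqrt{2KNT}$. Summing over the $\mathcal O(\log T)$ levels finishes the proof. ∎

The bound extends to path-length through unbiased random comparators, an idea of Wang et al. (2026). A sequence of norm at most $M$ and path-length $P$ splits into at most $1+\lfloor P/M\rfloor$ intervals of internal path-length at most $M$. On each interval, start at its first point and make at most one jump of length $M$. The jump occurs at time $t$, in direction $u_t-u_{t-1}$, with probability $\|u_t-u_{t-1}\|/M$. The resulting sequence has mean $u$, so Theorem 3 applies with radius $2M$ and $K=\min\{T,2+2\lfloor P/M\rfloor\}$.

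## 4 A Matching Lower Bound

We now exchange the roles in (2). The adversary's hidden iterate starts at a random vector that favours the comparator. Its gradient steps cancel the part of that vector on which the learner bets. They disturb the rest so little that the comparator keeps its advantage.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all $M>0$ and $K\in[T]$, with*
$$L=c\,M\Psi_K\sqrt{d/(d+\log T)} .$$

*(a) For every learner, there are a payoff-adaptive adversary and a fixed $u\in\mathcal U(M,K)$ with $\mathbb P(R_T(u)\ge L)\ge10^{-6}$.*

*(b) For every $\epsilon$-solvent learner, there are a payoff-adaptive adversary and a fixed $u\in\mathcal U(M,K)$ with $\mathbb E R_T(u)\ge L-256\epsilon$.*

We use two classical inequalities for a nonnegative submartingale $f_0,\dots,f_k$ and $x>0$. The first is Doob's, and the second is from Burkholder (1973, Theorem 3.1):
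$$\mathbb P\big(\max_tf_t>x\big)\le\frac{\mathbb Ef_k}x,\qquad\mathbb P\Big(\sum_t(f_t-f_{t-1})^2>x^2\Big)\le\frac{3\,\mathbb Ef_k}x.\tag{5}$$

*Proof.* Set $H=128$, $q=10^{-6}$ and $\kappa=10^{-9}$. In part (a), put $\epsilon=L$. In both parts we may assume that
$$\mathbb P(R_T(0)>\epsilon)\le q\quad\text{against every payoff-adaptive adversary.}\tag{6}$$
Solvent learners satisfy (6), and if (6) fails in part (a), we can take $u=0$.

Let $y_t=-p_t/\epsilon$, and let $U_t=1+\sum_{k\le t}y_k$ be the normalized wealth. A solvent learner has $\|w_t\|\le\epsilon U_{t-1}$, since otherwise the loss $w_t/\|w_t\|$ followed by zeros would violate solvency. For such a learner, $U_t\le2U_{t-1}$.

Put $n=\lfloor T/K\rfloor$ and $T_0=nK\ge T/2$. We use the first $K$ $n$-blocks and set all later losses to zero. To *quit* means to play zero from then on. Our comparator will be a function of the adversary's seed, and fixing the seed by averaging makes it deterministic.

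**The case $D_K<1/\kappa$.** Here it suffices to force regret of order $M\sqrt{KT}$. Let $\ell_t=\pm e_1$ with independent uniform signs. Let $G$ be the sum of the absolute values of the $K$ block sums of these signs. Some comparator in $\mathcal U(M,K)$ has total loss $-MG$, and
$$\mathbb EG\ge K\sqrt{n/3}\ge\sqrt{KT/6},\qquad \mathbb EG^2\le K^2n.$$
A solvent learner has bounded actions and hence expected loss zero. This proves (b).

For (a), let the adversary quit once $U_t\notin[0,H]$. If $|\langle w_t,e_1\rangle|>\epsilon U_{t-1}$ on an active round, then $U_t<0$ with conditional probability $1/2$. By (6), such a round occurs with probability at most $2q$. Stopped before that round, $U$ is a nonnegative martingale, so it exceeds $H$ with probability at most $1/H$.

By Paley–Zygmund, $G\ge\mathbb EG/2$ with probability at least $1/12$. Thus $R_T(u)\ge M\sqrt{KT/24}-H\epsilon$ with probability at least $1/12-1/H-2q$. This proves (a) for small enough $c$.

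**The main construction.** From now on $D:=D_K\ge1/\kappa$, so $D\le d$ and $D^3K^2\le T$. Set
$$\rho=\frac{\kappa DK}T,\qquad\eta=8T\rho^2,\qquad B=\frac1{\kappa K},\qquad\gamma=2^{-1/n},\qquad\sigma=\frac1{1+\sqrt2(\sqrt d+\lambda)}.$$
Direct substitution gives
$$\rho\le\kappa,\qquad n\rho\le\kappa d,\qquad\eta\le8\kappa^2,\qquad\eta^2B=64\kappa^2\rho\,\frac{D^3K^2}T\le\kappa\rho.\tag{7}$$

> **Algorithm 2: Masked Adversary.** On the first round of block $j$, set $x_t=\theta_j$ for a fresh $\theta_j\sim\mathcal N(0,\rho I_d)$. Call a round *open* if the sum of $y_k^2$ over the earlier rounds of its block is at most $B$. On round $t$:
>
> 1. Draw $\xi_t\sim\mathcal N(0,I_d)$ and set $b_t=x_t+\xi_t$.
> 2. Quit if $U_{t-1}\notin[0,H]$, or if the round is open and $\sigma\|b_t\|>1$.
> 3. Play $\ell_t=-\sigma b_t$ if the round is open, and $\ell_t=0$ otherwise.
> 4. Unless the block ends, set $x_{t+1}=\gamma(x_t-\eta y_t\xi_t)$.

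This adversary is payoff-adaptive. On block $j$, the comparator is $u_t=M\hat\theta_t$ with $\hat\theta_t=\theta_j/\|\theta_j\|$.

**Step 1: an auxiliary game.** The norm test would destroy Gaussianity. We therefore analyse a game that uses the same random variables and updates but a different stopping rule. Let $\mathcal F_t$ be generated by the learner's seed and $y_1,\dots,y_t$, and put $\tilde a_t=\sigma w_t/\epsilon$. Let $\tau$ be the first round $t\le T_0$ on which one of the following holds, with $\tau=\infty$ if there is none:

- (S1) $U_{t-1}\notin[0,H]$.
- (S2) $\sum_{k<t}y_k^2>H^2$.
- (S3) $\|m_t\|>1$, where $m_t=\mathbb E_tx_t$.
- (S4) The round is open and $\|\tilde a_t\|>H$.

Set $a_t=\tilde a_t\,\mathbb I\{t\text{ open},\,t<\tau\}$ and $y_t=\langle a_t,b_t\rangle$, and show the learner the payoff $-\epsilon y_t$. Each block is now an instance of (2). By (7), $V_t\le2\rho\le1$ on open rounds. In Steps 1–4, all variables refer to this game.

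Let $F$ be the event that $\sigma\|b_t\|>1$ on some open round with $\|m_t\|\le1$. By (1), $\mathbb P(F)\le1/T\le\kappa$. Outside $F$, the two games agree before round $\tau$. A negative wealth stays frozen in both games, so (6) gives
$$\mathbb P\big(\min_tU_t<0\big)=\mathbb P(U_{T_0}<0)\le q+\kappa.\tag{8}$$

Let $F'$ be the event that $\tau<\infty$ and only (S4) holds at $\tau$. On $F'$, given the past, $\langle\tilde a_\tau,b_\tau\rangle$ is Gaussian with standard deviation $s\ge\|\tilde a_\tau\|>H$ and mean at most $s$. It is therefore below $-H$ with probability at least $\mathbb P(\mathcal N(0,1)\le-2)\ge1/50$. Outside $F$, this makes the wealth negative in the real game. Hence
$$\mathbb P(F')\le50(q+\kappa).\tag{9}$$

Next we bound $Q=\sum_t\mathbb Ey_t^2$. Conditionally, $y_t$ is Gaussian with $\mathbb E_ty_t^2\le3H^2$, so $\mathbb E_ty_t^4\le9H^2\,\mathbb E_ty_t^2$. Consequently
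$$\mathbb E_t[y_t^2\,\mathbb I\{|y_t|>5H\}]\le\tfrac9{25}\,\mathbb E_ty_t^2.$$
By (S2), $\sum_ty_t^2\,\mathbb I\{|y_t|\le5H\}\le26H^2$ always. Together these give $Q\le41H^2$.

The wealth can undershoot zero by at most one increment. So Cauchy–Schwarz and (8) give
$$\mathbb E\max\{-U_{T_0},0\}\le\sqrt{41H^2(q+\kappa)}\le1.\tag{10}$$

**Step 2: a potential for the learner's profit.** Define
$$\Phi_t=\frac1{2\eta}\sum_{k\le t}\big(\|m_k^+\|^2-\|m_k\|^2\big),\qquad X_t=U_t+\Phi_t,\qquad A=\frac1{2\eta}\sum_{t\le T_0}\|\delta_t\|^2 .$$
We have $m_1=0$, $m_{k+1}\in\{\gamma m_k^+,0\}$ and $\gamma^{-2}-1\ge1/n$. Therefore
$$2\eta\Phi_t\ge\|m_t^+\|^2+\frac1n\sum_{k\le t}\|m_k\|^2\ge0.\tag{11}$$
Since $\mathbb E_t\delta_t=-\eta a_t$, the learner's expected profit cancels in the drift of $X$:
$$\mathbb E_t[X_t-X_{t-1}]=\langle a_t,m_t\rangle+\frac{-2\eta\langle a_t,m_t\rangle+\mathbb E_t\|\delta_t\|^2}{2\eta}=\frac{\mathbb E_t\|\delta_t\|^2}{2\eta}.$$
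Thus $X$ is a submartingale with $\mathbb EX_{T_0}=1+\mathbb EA$. By Proposition 1(2) and (7),
$$\mathbb EA\le4T\rho^2/\eta+3\eta Q\le1 .$$
Combining this with (10) and (11),
$$\mathbb E\max\{X_{T_0},0\}\le3,\qquad\mathbb E\Phi_{T_0}\le3.\tag{12}$$

**Step 3: the game usually runs to the end.** Apply (5) to $f_t=\max\{X_t,0\}$ and Markov's inequality to $A$. Each of the three bounds
$$\max_tf_t\le24,\qquad\sum_t(f_t-f_{t-1})^2\le72^2,\qquad A\le8$$
fails with probability at most $1/8$. Let $\mathcal E_1$ be the event that all three hold, that $\min_tU_t\ge0$, and that neither $F$ nor $F'$ occurs. By (8) and (9), $\mathbb P(\mathcal E_1)\ge0.62$.

On $\mathcal E_1$ we have $f_t=X_t$ and $U_t,\Phi_t\in[0,24]$. By (11), both $\|m_t\|$ and $\|m_t^+\|$ are at most $\sqrt{48\eta}\le1$. It follows that
$$\sum_t(\Phi_t-\Phi_{t-1})^2\le\frac{48}\eta\sum_t\|\delta_t\|^2=96A\le28^2 .$$
Since $y_t$ is the increment of $X-\Phi$, the triangle inequality gives $\sum_ty_t^2\le100^2<H^2$. So (S1)–(S3) never hold. As $F'$ is excluded, $\tau=\infty$. On $\mathcal E_1$ the real and auxiliary games therefore coincide throughout.

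**Step 4: the comparator keeps its advantage.** Put $\Lambda=T\sqrt{d\rho}$. On the $i$-th round of block $j$, let $\bar x_t=\gamma^{i-1}\theta_j$. Decompose the comparator's normalized gain as
$$C_t:=\sum_{k\le t\text{ open}}\langle b_k,\hat\theta_k\rangle=\sum_{k\le t\text{ open}}\Big(\|\bar x_k\|+\langle x_k-\bar x_k,\hat\theta_k\rangle+\langle\xi_k,\hat\theta_k\rangle\Big).\tag{13}$$

*The first term.* By Chebyshev's inequality, $\mathbb P(\|\theta_j\|^2<d\rho/4)\le4/d\le4\kappa$. So, except with probability $16\kappa$, at most $K/4$ blocks have such a small $\theta_j$. On $\mathcal E_1$, at most $H^2/B\le K/4$ blocks contain a round that is not open. Each remaining block contributes at least $n\sqrt{d\rho}/4$, for a total of at least $\Lambda/16$.

*The second term.* On an open round, $x_t-\bar x_t$ is a combination of the block's earlier masks $\xi_k$. Its coefficients are $\mathcal F_{t-1}$-measurable, and their squares sum to at most $\eta^2B\le\kappa\rho$. Its conditional mean is $m_t-\gamma^{i-1}h_t$, where $h_t=\mathbb E_t\theta_j$. By Proposition 1(1),
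$$\mathbb E_t\|x_t-\bar x_t\|^2\le\kappa d\rho+2\|m_t\|^2+2\|h_t\|^2 .$$
Proposition 1(3) and (7) give $\mathbb E\|h_t\|^2\le2n\rho^2\le2\kappa d\rho$. By (7), (11) and (12),
$$\sum_t\mathbb E\|m_t\|^2\le6\eta n\le48\kappa Td\rho.$$
Hence $\mathbb E\sum_{t\text{ open}}\|x_t-\bar x_t\|^2\le101\kappa Td\rho$, and Cauchy–Schwarz gives
$$\mathbb E\sum_{t\text{ open}}\|x_t-\bar x_t\|\le\sqrt{101\kappa}\,\Lambda .$$
This sum exceeds $\Lambda/256$ with probability at most $256\sqrt{101\kappa}<0.09$.

*The third term.* Its partial sums form a martingale of variance at most $T$, in the filtration that reveals the learner's seed, all $\theta_j$ and the past masks. Also $\Lambda^2=\kappa dDKT\ge T/\kappa$. By Kolmogorov's inequality, the partial sums leave $[-\Lambda/256,\Lambda/256]$ with probability at most $256^2\kappa<10^{-4}$.

**Step 5: conclusion.** By Steps 3 and 4, there is an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1/2$ on which the real game satisfies
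$$U_{T_0}\le H,\qquad\min_tC_t\ge-\Lambda/128,\qquad C_{T_0}\ge7\Lambda/128 .$$
On $\mathcal E$,
$$R_T(u)=\epsilon(1-U_{T_0})+M\sigma C_{T_0}\ge\tfrac7{128}M\sigma\Lambda-H\epsilon .$$
Here $\sigma\Lambda=\sqrt\kappa\,\sigma\sqrt d\,\Psi_K$, and $\sigma\sqrt d$ is of order $\sqrt{d/(d+\log T)}$. This proves (a) for small enough $c$.

For (b), let the adversary also quit whenever playing the current round would make $C_t<-\Lambda/128$. This changes nothing on $\mathcal E$. The comparator now always gains at least $-M\sigma\Lambda/128$, and solvency gives $U_T\le2H$. Therefore
$$\mathbb ER_T(u)\ge\Big(\frac12\cdot\frac7{128}-\frac12\cdot\frac1{128}\Big)M\sigma\Lambda-256\epsilon,$$
which proves (b). ∎

Both constraints defining $D_K$ appear in (7). The condition $D\le d$ prevents the learner from estimating $\theta_j$. The condition $D^3K^2\le T$ keeps the noise of the adversary's own gradient steps smaller than $\theta_j$.

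### 4.1 On the Role of Solvency

Theorem 4(b) needs some control on risk, because an enormous mask costs nothing in expectation. To see this, run (2) with $a_t=\ell_t$, $\rho=0$, $\gamma_t=1$ and $\eta=M/(\omega\sqrt T)$, and play $w_t=\omega b_t$. For a fixed static $u$ with $\|u\|\le M$, identity (4) with $v=u/\omega$ and Proposition 1(2) give
$$\mathbb ER_T(u)\le\frac{M\sqrt T}2+\frac\omega\eta\sum_t\mathbb EV_t^2+\frac{3M}{\sqrt T}\sum_t\mathbb Ey_t^2 .$$
As $\omega\to\infty$ with $d$ and $T$ fixed, $\mathbb EV_t^2=\mathcal O(\eta^4)$ and $\mathbb Ey_t^2\le1+\mathcal O(\eta^2)$, uniformly over payoff-adaptive adversaries. The bound is eventually below $4M\sqrt T$, but the payoffs fluctuate on the scale $\omega$.

If negative regret is not allowed to offset positive regret, the rate $\Psi_K$ is minimax among all learners.

**Corollary 5.** *With the infimum over all learners and the supremum over payoff-adaptive adversaries,*
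$$\inf\sup\ \mathbb E\max\{R_T(M,K),0\}=\tilde\Theta(M\Psi_K).$$

*Proof.* The lower bound follows from Theorem 4(a). For the upper bound, run the algorithm of Theorem 3 with $\epsilon=M$. Stop playing after the first round $\tau$ on which its wealth $W_t=M-\sum_{k\le t}p_k$ is at least $M(T+1)$. Set $\tau=T$ if this never happens. Let
$$G=\sup_{u\in\mathcal U(M,K)}\ -\sum_{t\le\tau}\langle\ell_t,u_t\rangle\ \ge0.$$
If the target is reached, the regret is nonpositive. Otherwise it is at most $M+G$.

The adversary modified to quit after round $\tau$ is still payoff-adaptive. Applying Theorem 3 to it with radius $TM$ gives $\mathbb E[TG-W_\tau]\le\tilde{\mathcal O}(TM\Psi_K)$. Solvency implies $W_\tau\le2M(T+1)$, so $\mathbb EG\le\tilde{\mathcal O}(M\Psi_K)$. ∎

## 5 Discussion

When both players have bandit feedback, the dimension in the bound of Rumi et al. (2026) can be replaced by $D_K$, and up to logarithmic factors by nothing smaller. On long horizons, the payoffs alone let an adversary force the full $\sqrt{dKT}$. On shorter horizons, the learner can hide its iterate well enough to make the dimension irrelevant.

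We have not optimized constants or logarithms, including the dependence on $M/\epsilon$. The upper bound is proved only for adversaries that do not see the learner's actions, while the lower bound also covers those that do. Finally, we assumed $d\le T$, which includes every case where the earlier bound is nontrivial. For larger $d$, the Gaussian mask in Algorithm 1 no longer fits within the learner's wealth, and we have not determined the rate.
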